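\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\sH}{\mathscr H}
\newcommand{\hH}{\widehat{\mathscr H}}
\newcommand{\tH}{\widetilde{\mathscr H}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\nS}[1]{\|#1\|_{\Sigma,\Sigma}}

\title{Two-Sided Scaling Laws for Bilinear Contrastive Learning\\ at Every Width and Training Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a contrastive model means dividing a budget among the representation dimension $M$, the number of pairs $N$, and the optimization horizon $R$. For a sketched bilinear model with spectral exponent $b$, Chen, Zhou and Zhou gave a scaling law for gradient descent when $R\lesssim\min\{N/M,M^{2b}\}$, the signal is not too smooth, and the sketch is a spectral truncation. We determine the total excess risk up to constant factors with no relation imposed between $M$, $N$ and $R$, for every smoothness exponent, and for both truncation and Gaussian sketches. A single weighted count of spectral pairs gives the variance in the underparameterized regime, at the interpolation peak, and in the overparameterized regime. A Gaussian sketch adds a bias term that couples width and training time. As a consequence, the covariance-limited regime of the earlier allocation rule disappears, and throughout that regime we obtain strictly better exponents in compute and in data, with matching lower bounds for gradient descent.
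\end{abstract}

\section{Introduction}

Retrieval and multimodal systems rest on embeddings trained to score matched pairs above mismatched ones \cite{oord,radford}. Such training is expensive, so one would like to know how its error depends on the model dimension $M$, the number of pairs $N$, and the number of gradient steps $L$.

Scaling laws answer this kind of question, empirically for large networks \cite{kaplan,hoffmann} and mathematically for sketched linear regression \cite{lin24,lin25,paquette}. Chen, Zhou and Zhou \cite{czz} brought the mathematical approach to contrastive learning. In their model each view has covariance eigenvalues of order $i^{-b}$, and the correlation between the views along direction $i$ has order $i^{-\delta}$. They showed that the variance of gradient descent (GD) counts \emph{pairs} of directions. Their main theorem assumes a spectral truncation sketch and
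\begin{equation}\label{eq:old}
\tfrac12<\delta<b+\tfrac12,\qquad 1\lesssim R\lesssim\min\{N/M,\;M^{2b}\},
\end{equation}
where $R$ is the accumulated stepsize. We know of no stronger result for this model. A later paper \cite{softmax} treats all horizons for single-view softmax regression, under a sample-size condition that forces $M\ll N$.

These restrictions affect the answer to the allocation question. When $\delta<b$, the condition $R\lesssim N/M$ excludes the best use of both data and compute. It excludes overparameterized models altogether. The theorem of \cite{czz} also has a cross term of unknown sign, whose bound is as large as the bias and the variance when these are balanced. Finally, a truncation sketch requires knowledge of the population eigenvectors.

Our contributions are the following.
\begin{itemize}
\item \textbf{A scaling law without the restrictions \eqref{eq:old}.} We prove matching upper and lower bounds on the total excess risk for every $\delta>1/2$, every $M$, every $R\ge1$, and every $N$ above a constant. There is no cross term, and logarithmic factors are exact. The law includes the interpolation peak near $M=N$.
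\item \textbf{Unaligned sketches.} For any sketch with a power-law spectrum, we reduce the risk of empirical GD to that of population GD. For Gaussian sketches we evaluate the latter.
\item \textbf{Better compute allocation.} With $q=2\delta-1$ and compute $\mathcal C=LNM^2$, the best excess risk under truncation has exponent $q/(2b+4+q)$ for all $q>0$. For $q<2b-1$ this improves the exponent $q/(4b+3)$ of \cite{czz}. We also find the optimal exponents for Gaussian sketches.
\end{itemize}

\paragraph{Notation.}
The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the exponents and constants in the assumptions. A subscript marks any further dependence. For self-adjoint operators these symbols refer to the Loewner order, and a scalar added to an operator is a multiple of the identity. We write $\|\cdot\|$ for the operator or Euclidean norm, $\langle A,B\rangle=\tr(A^\top B)$, and $\sigma_i$ for the $i$th largest singular value.

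A random variable $V\ge0$ \emph{has order $v$ on an event $\cG$} if for every $\eta\in(0,1)$ there is a constant $C_\eta$ such that
\[
\PP\bigl(\cG\cap\{V\notin[v/C_\eta,\,C_\eta v]\}\bigr)\le\eta .
\]

\section{Preliminary}

\subsection{Problem Setup}

We use the model of \cite{czz}, with infinite ambient dimension.

\paragraph{Paired views.}
The views are $x=z+\epsilon_x$ and $y=z+\epsilon_y$, where $z\sim\mathcal N(0,\Lambda_z)$ and $\epsilon_x,\epsilon_y\sim\mathcal N(0,\Lambda_\epsilon)$ are independent. The learner sees $Sx,Sy\in\mathbb R^M$ for a sketch $S$. Put
\[
H=\Lambda_z+\Lambda_\epsilon,\qquad K=H^{-1/2}\Lambda_zH^{-1/2},\qquad \Sigma=SHS^\top,\qquad C_M=S\Lambda_zS^\top .
\]

\paragraph{Contrastive risk.}
With infinitely many negatives, the contrastive loss of the score $(Sx)^\top A(Sy)$ is
\[
\mathcal R_M(A)=-\langle A,C_M\rangle+\tfrac12\nS{A}^2,\qquad \nS{A}^2:=\tr(A^\top\Sigma A\Sigma).
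\]
It is minimized at $A^\star=\Sigma^{-1}C_M\Sigma^{-1}$. The infimum of the loss without sketching is $\mathcal R_{\rm irr}=-\frac12\|K\|_F^2$. We study the total excess risk $\cE(A):=\mathcal R_M(A)-\mathcal R_{\rm irr}$.

\paragraph{Full-batch gradient descent.}
Let the rows of $X,Y\in\mathbb R^{N\times M}$ be $N$ independent sketched pairs. Set $\hS_x=X^\top X/N$, $\hS_y=Y^\top Y/N$ and $\widehat C=X^\top Y/N$. Empirical and population GD start at zero and follow
\[
A_t=A_{t-1}-\gamma_t(\hS_xA_{t-1}\hS_y-\widehat C),\qquad
\bar A_t=\bar A_{t-1}-\gamma_t(\Sigma\bar A_{t-1}\Sigma-C_M),\qquad 1\le t\le L .
\]

\subsection{Assumptions}

\begin{assumption}[Power-law spectra]\label{as:spec}
The operators $\Lambda_z$ and $\Lambda_\epsilon$ are diagonal in a common basis, with eigenvalues $\lambda_{z,i}\asymp i^{-a}$ and $\lambda_{\epsilon,i}\asymp i^{-b}$, where $b>1$ and $\delta:=a-b>1/2$.
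\end{assumption}

We work in this basis. Then $H=\operatorname{diag}(h_i)$ and $K=\operatorname{diag}(\kappa_i)$, with $h_i\asymp i^{-b}$, $\kappa_i\asymp i^{-\delta}$ and $\kappa_i\le1-c$. The condition $\delta>1/2$ says exactly that $\mathcal R_{\rm irr}$ is finite.

\begin{assumption}[Stepsizes and horizon]\label{as:step}
The stepsizes are deterministic, and $0<\gamma_t\le c_\gamma$ for a small enough constant $c_\gamma\le1$. The horizon is a number $R\ge1$ with $R/2\le\sum_{t\le L}\gamma_t\le2R$.
\end{assumption}

This covers constant stepsizes. It also covers the geometric schedule $\gamma_t=\gamma2^{-\lfloor t/L_{\rm eff}\rfloor}$ of \cite{czz}, where $L_{\rm eff}=\lfloor L/\log L\rfloor$ and $R=L_{\rm eff}\gamma$.

\begin{assumption}[Sketch]\label{as:sketch}
One of the following holds.
\begin{enumerate}
\item[(T)] Spectral truncation, as in \cite{czz}: in some orthonormal basis, $\Sigma=\operatorname{diag}(\mu_i)_{i\le M}$ and $C_M=\operatorname{diag}(\kappa_i\mu_i)_{i\le M}$, with $\mu_i\asymp i^{-b}$.
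\item[(G)] Gaussian sketch: the entries of $S$ are i.i.d.\ $\mathcal N(0,1/M)$, independent of the data, and $M$ exceeds a large enough constant.
\end{enumerate}
\end{assumption}

More generally, we call a fixed sketch \emph{regular} if the eigenvalues of $\Sigma$ satisfy $\mu_i\asymp i^{-b}$ for $i\le M$. For a regular sketch, $\Sigma$ and $C_M$ need not commute. Throughout, $N$ exceeds a large enough constant.

\section{Main Results}

\subsection{Scaling Laws Backbone}

Write
\[
q=2\delta-1,\qquad T=R^{1/b},\qquad n=\min\{M,N\},\qquad \bar n=\max\{M,N\},\qquad d=\bar n-n .
\]
We call the range $N/2<M<2N$ the \emph{critical window}. Define the \emph{weighted product dimension}
\begin{equation}\label{eq:D}
D(R,M,N)=\sum_{i,j\le n}D_{ij},\qquad
D_{ij}=\frac{\min\{1,\;R(ij)^{-b}\theta_i\theta_j\}^2}{\theta_i\theta_j},\qquad
\theta_i=\Bigl(1-\frac{i-1}{\bar n}\Bigr)^2 .
\end{equation}
Up to a constant factor, the product dimension of \cite{czz} is
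\[
D_\times(R,m)=\begin{cases}T\log(eT),&T\le m,\\ T\log(em^2/T),&m<T<m^2,\\ m^2,&T\ge m^2.\end{cases}
\]
Lemma~\ref{lem:count} shows that
\begin{equation}\label{eq:Dsimple}
D(R,M,N)\asymp D_\times(R,\min\{M,N\})\quad\text{outside the critical window, and whenever }R\le N^b .
\end{equation}
We call $(M,N,R)$ \emph{exceptional} if both $|M-N|\le3$ and $R>N^b$.

\begin{proposition}[Two-sided risk decomposition]\label{prop:dec}
Let Assumptions~\ref{as:spec} and~\ref{as:step} hold, and fix a regular sketch. There is an event $\cG$, not depending on the schedule and of probability at least $1-e^{-cN}$, on which $\cE(A_L)$ has order
\[
\cE(\bar A_L)+\frac{D(R,M,N)}N .
\]
Unless $(M,N,R)$ is exceptional, $\E[\cE(A_L)\mid\cG]$ is also within constant factors of this quantity.
\end{proposition}

Evaluating the population term gives our main theorem.

\begin{theorem}[Scaling law at every width and horizon]\label{thm:main}
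Let Assumptions~\ref{as:spec}--\ref{as:sketch} hold. Define
\begin{align*}
\text{under (T):}\quad\mathsf E&=\underbrace{M^{-q}}_{\text{approximation}}+\underbrace{R^{-q/(2b)}}_{\text{GD bias}}+\underbrace{\frac{D(R,M,N)}N}_{\text{GD variance}},\\
\text{under (G):}\quad\mathsf E&=\underbrace{\mathsf A_M}_{\text{approximation}}+\underbrace{R^{-q/(2b)}}_{\text{GD bias}}+\underbrace{\frac{R^{-(b-1)/b}}M}_{\text{sketch bias}}+\underbrace{\frac{D(R,M,N)}N}_{\text{GD variance}},
\end{align*}
where $\mathsf A_M=M^{-\min\{q,b\}}$ if $q\ne b$, and $\mathsf A_M=M^{-b}\log M$ if $q=b$. There is an event $\cG_*$ on which $\cE(A_L)$ has order $\mathsf E$. Its probability is at least $1-e^{-cN}$ under (T), and at least $1-e^{-cN}-e^{-cM}$ under (G). Unless $(M,N,R)$ is exceptional, we also have
\[
\E[\mathcal R_M(A_L)\mid\cG_*]=\mathcal R_{\rm irr}+\Theta(\mathsf E).
\]
Under (G), probabilities and expectations are over both the sketch and the sample.
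\end{theorem}

We condition on an event because Gaussian samples are unbounded, so any deterministic stepsize is unstable with positive probability. The proof in \cite{czz} likewise works on a covariance event, of probability $1-e^{-cM}$.

\paragraph{Interpretation of the scaling law.}
In the range \eqref{eq:old}, case (T) and \eqref{eq:Dsimple} give the three rates of \cite{czz}, and they show that the cross term cannot cancel them. The same three rates hold for all $\delta>1/2$ and all $M$ up to the much longer horizon $R=N^b$. When $M\le N/2$ they hold at every horizon.

Past $R=N^b$, the smallest empirical eigenvalues matter. The $i$th one has order $i^{-b}\theta_i$, and each view amplifies the noise in that direction by $1/\theta_i$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:peak}
\lim_{R\to\infty}\frac{D(R,M,N)}N\asymp\frac{M^2N}{(|M-N|+1)^2}.
\end{equation}
The variance at convergence therefore has order $M^2/N$ for $M\le N/2$, order $N^3$ at $M=N$, and order $N$ for $M\ge2N$. There is a second descent, but a wide model still needs early stopping.

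A Gaussian sketch moves a little of each leading signal direction into directions of low curvature. This caps the approximation exponent at $b$ and creates the sketch bias. For $q\le2b$ the other terms absorb the sketch bias. For $q>2b$ it is the largest population term when $T\ll M\ll T^{1+q/2-b}$.

\paragraph{Proof sketch.}
For $R\le N^b$ we compare empirical with population GD. The noise is then evaluated at deterministic matrices, so it suffices to compare regularized covariances up to a constant factor. The analysis in \cite{czz} needs relative accuracy $R^{-1/2}$ without regularization, which is the origin of the condition $R\lesssim N/M$.

For longer horizons we expand $A_L$ in the singular vectors of $X$ and $Y$. Its coefficients involve the overlaps between the left singular vectors of the two matrices. We show that the squared overlaps average $O(1/N)$ on large blocks and at the lower edge of the spectrum, although $X$ and $Y$ are correlated.

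For the lower bound we condition on $\hS_x$ and $\hS_y$. The iterate becomes a linear function of one random orthogonal matrix, whose entries have densities bounded by $O(\sqrt N)$. Hence $A_L$ is unlikely to be within squared distance $o(D/N)$ of any fixed target. This rules out cancellation between bias and variance.

\subsection{Compute Budget Allocation}

\paragraph{Compute proxy.}
We keep the proxy $LNM^2$ of \cite{czz}. Assumption~\ref{as:step} forces $L\gtrsim R$, and a constant stepsize attains this. So let $\mathcal C(\varepsilon)$ be the infimum of $RNM^2$ over all $(M,N,R)$ with $\mathsf E\le\varepsilon$. Using the geometric schedule multiplies the optimal cost by a factor of order $\log(1/\varepsilon)$.

\begin{proposition}[Optimal compute allocation]\label{prop:compute}
Let $\varepsilon$ be small. Under (T), for every $q>0$,
\[
\mathcal C(\varepsilon)\asymp\varepsilon^{-(2b+4+q)/q},\qquad\text{attained at}\qquad
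M\asymp\varepsilon^{-1/q},\quad R\asymp\varepsilon^{-2b/q},\quad N\asymp\varepsilon^{-(q+2)/q}.
\]
Each of these three resources is individually minimal up to a constant. Under (G), $\mathcal C(\varepsilon)=\varepsilon^{-\chi}$ up to logarithmic factors, where
\[
\chi=\begin{cases}
1+(2b+4)/q,&q\le b,\\
1+2/b+2(b+1)/q,&b<q\le2b,\\
3+2(3-b)/q,&q>2b,\ b<3,\\
2+3/b,&q>2b,\ b\ge3 .
\end{cases}
\]
\end{proposition}

\paragraph{Allocation intuition.}
Data is needed only to control the variance. The further data that \cite{czz} allots to covariance control when $q<2b-1$ is unnecessary. In that range the best excess risks under (T) compare as follows, ignoring logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
& within the range \eqref{eq:old} & without restriction\\
\midrule
given compute $\mathcal C$ & $\mathcal C^{-q/(4b+3)}$ & $\mathcal C^{-q/(2b+4+q)}$\\
given $N$ pairs & $N^{-q/(2b+1)}$ & $N^{-q/(q+2)}$\\
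\bottomrule
\end{tabular}
\end{center}
For $b=2$ and $q=1$, the rates improve from $\mathcal C^{-1/11}$ to $\mathcal C^{-1/9}$ and from $N^{-1/5}$ to $N^{-1/3}$.

\section{Inspirations and Limitations}

The model, the compute proxy, and the observation that variance counts spectral pairs are due to \cite{czz}. Regularized covariance comparison is standard in least squares \cite{pillaud,lin25}, as is the comparison of empirical with population GD \cite{linrosasco}. The regularity of Gaussian sketches was proved in \cite{lin24}. Single-view analogues of the cap $M^{-b}$ and of the sketch bias appear in \cite{paquette}, and the interpolation peak of linear regression is analyzed in \cite{hastie}.

Lemma~\ref{lem:decor} adapts the symmetry argument of Dembo, Kagan and Shepp for maximal correlation \cite{dks}. The rotation argument in Lemma~\ref{lem:Glow} is inspired by Wahl's equivariant lower bounds for principal component analysis \cite{wahl}. The distribution in Lemma~\ref{lem:fisher} is the classical matrix von Mises--Fisher law \cite{khatri}.

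Our results have the following limitations.
\begin{itemize}
\item \textbf{Model.} The score is bilinear, the loss is quadratic, and GD is full-batch. Gaussianity is essential to our proofs of the lower bound and of the long-horizon upper bound.
\item \textbf{Optimality.} The lower bounds concern GD with stable stepsizes under the stated compute proxy. They are not minimax bounds over all algorithms.
\item \textbf{Precision.} We do not identify leading constants. In the exceptional case we prove the law in probability only.
\end{itemize}

\section{Conclusion}

Up to constants, the excess risk of GD in the sketched bilinear contrastive model is the excess risk of population GD plus $D(R,M,N)/N$. This holds at every width and horizon, and it gives optimal allocation rules for truncation and Gaussian sketches. Mini-batch training and non-Gaussian views remain open.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

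\section*{Catalogue of the Supplementary Material}
Appendix~\ref{app:pre} fixes notation and deduces the main results from the later lemmas. Appendix~\ref{app:bias} evaluates the risk of population GD. Appendix~\ref{app:var} proves the variance bounds. Appendix~\ref{app:aux} states the three random-matrix results that we cite and proves the auxiliary lemmas. It does not depend on Appendices~\ref{app:bias} and~\ref{app:var}.

\section{Preliminary}\label{app:pre}

\subsection{Appendix notation and identities}

Let $\Phi=H^{1/2}S^\top$, so that $\Sigma=\Phi^\top\Phi$ and $C_M=\Phi^\top K\Phi$. The columns of $\Phi\Sigma^{-1/2}$ are orthonormal, so $K_M:=\Sigma^{-1/2}C_M\Sigma^{-1/2}$ is a compression of $K$. Hence
\[
0\preceq K_M\preceq(1-c)I,\qquad\|K_M\|_F\lesssim1 .
\]
Expanding squares gives
\begin{equation}\label{eq:risk}
2\cE(A)=\|K-\Phi A\Phi^\top\|_F^2=\|K\|_F^2-\|K_M\|_F^2+\nS{A-A^\star}^2,\qquad \nS{A}=\|\Phi A\Phi^\top\|_F .
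\end{equation}

For a regular sketch we use coordinates in which $\Sigma=\operatorname{diag}(\mu_1\ge\dots\ge\mu_M)$. Write $X=Z_x\Sigma^{1/2}$ and $Y=Z_y\Sigma^{1/2}$. Each of $Z_x,Z_y$ is standard Gaussian, and matching rows have cross-covariance $K_M$. Take singular value decompositions
\[
X=\sum_{i\le n}\sqrt{N\alpha_i}\,p_iv_i^\top,\qquad Y=\sum_{j\le n}\sqrt{N\beta_j}\,p_j'v_j'^\top,
\]
with $\alpha_i$ and $\beta_j$ decreasing. Put $\nu=N^{-b}$ and $\lambda=1/R$, and abbreviate $D=D(R,M,N)$. The event $\cG$ is the event that properties (G1)--(G3) of Lemma~\ref{lem:event} hold for both views. It is determined by $(\hS_x,\hS_y)$.

We write $P\otimes Q$ for the map $B\mapsto PBQ$. On positive semidefinite factors it is monotone in each factor. The two Hessians are $\sH=\Sigma\otimes\Sigma$ and $\hH=\hS_x\otimes\hS_y$. Set
\[
\Gamma_t=\sum_{s\le t}\gamma_s,\qquad\tau_t=\Gamma_L-\Gamma_t,\qquad\psi_{r:s}(u)=\prod_{t=r}^s(1-\gamma_tu),\qquad\psi=\psi_{1:L}.
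\]
On the events we use, every Hessian has norm at most a constant $u_0$, and we take $c_\gamma u_0\le1/2$. For $0\le u\le u_0$ we then have $e^{-2\gamma_tu}\le1-\gamma_tu\le e^{-\gamma_tu}$. Consequently
\begin{equation}\label{eq:filter}
\begin{gathered}
\psi(u)\ge e^{-4Ru},\qquad 1-\psi(u)\asymp\min\{1,Ru\},\\
\psi_{1:t}(u)\lesssim e^{-(1+\Gamma_t)u},\qquad (u+\lambda)\psi_{t+1:L}(u)\lesssim(1+\tau_t)^{-1}.
\end{gathered}
\end{equation}
Let $k_t=(1+\Gamma_t)^{1/(2b)}$, so that $1\le k_t\le k_L\asymp\sqrt T$. If $u_i\asymp i^{-2b}$ lie in $[0,u_0]$ and $s>1$ is fixed, then
\begin{equation}\label{eq:tail}
\sum_ii^{-s}\psi_{1:t}(u_i)\lesssim\sum_ii^{-s}e^{-c(k_t/i)^{2b}}\lesssim k_t^{1-s}.
\end{equation}
We also use the integral bound
\begin{equation}\label{eq:one}
\sum_{j\ge1}\min\{1,(u/j)^b\}\lesssim u\qquad(u>0).
\end{equation}
Finally, solving the GD recursion in the basis $v_iv_j'^\top$ gives
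\begin{equation}\label{eq:svd}
A_L=\sum_{i,j\le n}\frac{1-\psi(\alpha_i\beta_j)}{\sqrt{\alpha_i\beta_j}}\,(p_i^\top p_j')\,v_iv_j'^\top .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:dec}}

Put $f=\sqrt{2\cE(A_L)}$, $\bar f=\sqrt{2\cE(\bar A_L)}$ and $v=\sqrt{D/N}$. By \eqref{eq:risk},
\[
|f-\bar f|\le\nS{A_L-\bar A_L},\qquad f\ge\nS{A_L-A^\star}.
\]
Lemmas~\ref{lem:short}--\ref{lem:low} and Markov's inequality show that, on $\cG$ and outside a set of probability $\eta$, we have $|f-\bar f|\le C_\eta v$ and $f\ge c_\eta v$. There,
\[
f\le\bar f+C_\eta v,\qquad \bar f+v\le f+(C_\eta+1)v\lesssim_\eta f .
\]
This proves the first claim. Taking $\eta=1/4$ and using $\PP(\cG)\ge1/2$ gives the lower bound on the conditional mean. Outside the exceptional case, Lemmas~\ref{lem:short} and~\ref{lem:long} give $\E[f^2\mathbf 1_\cG]\lesssim\bar f^2+v^2$, which is the upper bound. \qed

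\subsection{Proof of Theorem~\ref{thm:main}}

Under (T) the sketch is regular. Take $\cG_*=\cG$ and combine Proposition~\ref{prop:dec} with Lemma~\ref{lem:T}.

Under (G), let $\cS$ be the sketch event of Appendix~\ref{app:Gup}. Every sketch in $\cS$ is regular with the same constants, so Proposition~\ref{prop:dec} applies conditionally on it. Lemma~\ref{lem:Gup} bounds the mean of $\cE(\bar A_L)\mathbf 1_\cS$ by a constant times the first three terms of $\mathsf E$. Lemma~\ref{lem:Glow} gives the matching lower bound in probability. With Markov's inequality, $\cE(A_L)$ therefore has order $\mathsf E$ on $\cG_*=\cS\cap\cG$. This implies the lower bound on the conditional mean. The upper bound follows by averaging that of Proposition~\ref{prop:dec} over $\cS$. \qed

\subsection{Proof of Proposition~\ref{prop:compute}}

By Lemma~\ref{lem:count}, $D\gtrsim\min\{T,M^2,N^2\}$. If $D/N\le\varepsilon$ with $\varepsilon$ small, this minimum cannot be $N^2$. Therefore
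\begin{equation}\label{eq:Nlow}
N\gtrsim\min\{T,M^2\}/\varepsilon .
\end{equation}

Under (T), $\mathsf E\le\varepsilon$ forces $M\gtrsim\varepsilon^{-1/q}$ and $T\gtrsim\varepsilon^{-2/q}$, and hence $N\gtrsim\varepsilon^{-1-2/q}$. Conversely, take $M=\lceil C\varepsilon^{-1/q}\rceil$, $T=M^2$ and $N=\lceil CM^2/\varepsilon\rceil$. Then $D\asymp M^2$ by \eqref{eq:Dsimple}, and $\mathsf E\le\varepsilon$ for large $C$.

Under (G), $\mathsf E\le\varepsilon$ forces \eqref{eq:Nlow} and
\[
M\gtrsim\varepsilon^{-1/\min\{q,b\}},\qquad T\gtrsim\varepsilon^{-2/q},\qquad MT^{b-1}\gtrsim1/\varepsilon .
\]
Subject to these three constraints we minimize $T^bM^2\min\{T,M^2\}/\varepsilon$, which increases in $M$ and in $T$.

If $q\le2b$, the smallest $M$ and $T$ allowed by the first two constraints satisfy $M\lesssim T\lesssim M^2$. They then satisfy the third constraint, and substitution gives the first two values of $\chi$.

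If $q>2b$, we may assume $T\lesssim\varepsilon^{-1/b}$, because from that value on the third constraint follows from the first. The best width is then $M\asymp T^{1-b}/\varepsilon\gtrsim T$, at cost $T^{3-b}\varepsilon^{-3}$. This is smallest at $T\asymp\varepsilon^{-2/q}$ if $b<3$, and at $T\asymp\varepsilon^{-1/b}$ if $b\ge3$. We obtain the last two values of $\chi$.

At each minimizer $T\lesssim M^2$. Taking $N=\lceil CT\log(eT)/\varepsilon\rceil$ gives $R\le N^b$, so $D\lesssim T\log(eT)$ by \eqref{eq:Dsimple}. After enlarging $M$ and $T$ by constants, and $M$ by a logarithmic factor if $q=b$, we get $\mathsf E\le\varepsilon$. \qed

\section{Approximation Error and Bias of GD}\label{app:bias}

\subsection{Spectral truncation}

\begin{lemma}[Population risk under truncation]\label{lem:T}
Under (T), $\cE(\bar A_L)\asymp M^{-q}+T^{-q/2}$.
\end{lemma}

\begin{proof}
In the basis of (T), identity \eqref{eq:risk} reads
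\[
2\cE(\bar A_L)=\sum_{i>M}\kappa_i^2+\sum_{i\le M}\kappa_i^2\psi(\mu_i^2)^2 .
\]
The upper bound follows from \eqref{eq:tail}. By \eqref{eq:filter}, every $i>\min\{M,\sqrt T\}$ contributes at least $c\kappa_i^2$, which gives the lower bound.
\end{proof}

\subsection{An upper bound for Gaussian sketches}\label{app:Gup}

Under (G), $\widetilde H:=\Phi\Phi^\top$ is the sample covariance of $M$ draws from $\mathcal N(0,H)$. Its nonzero eigenvalues are those of $\Sigma$. Let $s_l$ be the columns of $S$, and let $\cS$ be the event that
\begin{equation}\label{eq:S}
\widetilde H+M^{-b}\asymp H+M^{-b},\qquad\mu_i\asymp i^{-b}\ \ (i\le M),\qquad\max_{l\le M}\|s_l\|\le2,\qquad\sum_{M<l\le3M}s_ls_l^\top\succeq cI .
\end{equation}
Then $\PP(\cS)\ge1-e^{-cM}$. Indeed, the first two properties follow from (G1) and (G2) of Lemma~\ref{lem:event}, applied in infinite dimension with $M$ samples. The third is a chi-square tail bound, and the fourth follows from (F2) in Appendix~\ref{app:aux}.

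Put $\tH=\widetilde H\otimes\widetilde H$ and $\sH_\infty=H\otimes H$. The residual $J_t=K-\Phi\bar A_t\Phi^\top$ satisfies $J_t=(I-\gamma_t\tH)J_{t-1}$. So
\begin{equation}\label{eq:J}
2\cE(\bar A_L)=\|J_L\|_F^2,\qquad J_L=\psi(\tH)K .
\end{equation}

\begin{lemma}[Gaussian sketch: upper bound]\label{lem:Gup}
$\E[\cE(\bar A_L)\mathbf 1_\cS]\lesssim\mathsf A_M+T^{-q/2}+T^{1-b}/M$.
\end{lemma}

\begin{proof}
\emph{Case $q<2b$.} Let $\omega=M^{-b}$. For any two points $u,u'$ of the spectrum of $\widetilde H$,
\[
\psi(uu')^2\lesssim\frac\lambda{uu'+\lambda}\lesssim\frac\omega{u+\omega}+\frac\omega{u'+\omega}+\frac\lambda{(u+\omega)(u'+\omega)+\lambda}.
\]
For the second inequality, note that either one of the first two fractions on the right is at least $1/2$, or $(u+\omega)(u'+\omega)\le4uu'$. Inversion reverses the Loewner order. So on $\cS$, by \eqref{eq:S} and \eqref{eq:J},
\[
\|J_L\|_F^2\lesssim\sum_i\frac{\kappa_i^2\,\omega}{h_i+\omega}+\sum_i\frac{\kappa_i^2\,\lambda}{h_i^2+\lambda}\asymp\mathsf A_M+T^{-q/2}.
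\]

\emph{Case $q\ge2b$ and $T\le M$.} Let $K_t=\psi_{1:t}(\sH_\infty)K$. It is diagonal and nonnegative, and $\|K_L\|_F^2\lesssim T^{-q/2}$ by \eqref{eq:tail}. Subtracting the two recursions gives
\[
J_L-K_L=-\sum_t\gamma_t\,\psi_{t+1:L}(\tH)\,(\tH-\sH_\infty)K_{t-1}.
\]
Since $M^{-b}\le\lambda$, on $\cS$ we have $\sH_\infty\lesssim(\widetilde H+M^{-b})\otimes(\widetilde H+M^{-b})\lesssim\tH+\lambda$. With \eqref{eq:filter}, this yields
\begin{equation}\label{eq:duh}
\|J_L-K_L\|_F\lesssim\sum_t\gamma_t(1+\tau_t)^{-1/2}\,\Xi_{t-1},\qquad
\Xi_t:=\|(\sH_\infty+\lambda)^{-1/2}(\tH-\sH_\infty)K_t\|_F .
\end{equation}
Apply Lemma~\ref{lem:noise} with $M$ samples, $\xi=\xi'$, and $B=H^{1/2}K_tH^{1/2}$. Sum its bound against the weights $h_ih_j/(h_ih_j+\lambda)$. Row $i$ of these weights sums to $O(T/i)$ by \eqref{eq:one}, and their total is $O(T\log(eT))$ by Lemma~\ref{lem:count}. Using \eqref{eq:tail}, we get
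\[
\E\,\Xi_t^2\lesssim\frac TM\sum_i\frac{B_{ii}^2}i+\frac{T\log(eT)}{M^2}(\tr B)^2
\lesssim\frac TM\,k_t^{-2b-2\delta}\Bigl(1+\frac{k_t^2\log(eT)}M\Bigr).
\]
Here $\log(eT)/M\lesssim T^{-3/4}\lesssim k_t^{-3/2}$. Thus $(\E\,\Xi_t^2)^{1/2}\lesssim\sqrt{T/M}\,(1+\Gamma_t)^{-p}$, where $p=(b+\delta-\frac14)/(2b)$. We have $p>1$ because $\delta\ge b+\frac12$. Minkowski's inequality in \eqref{eq:duh} now gives
\[
\bigl(\E\|J_L-K_L\|_F^2\mathbf 1_\cS\bigr)^{1/2}\lesssim\sqrt{\frac TM}\int_0^{\Gamma_L}(1+\Gamma_L-s)^{-1/2}(1+s)^{-p}\,ds\lesssim\sqrt{\frac T{MR}} .
\]
This is the claim, since $R=T^b$.

\emph{Case $q\ge2b$ and $T>M$.} Let $L'$ be the first step with $\Gamma_{L'}\ge M^b/2$. The first $L'$ steps form a schedule with horizon $M^b$, and $\|J_L\|_F\le\|J_{L'}\|_F$ on $\cS$. The previous case gives the bound $M^{-q/2}+M^{-b}\lesssim\mathsf A_M$.
\end{proof}

\subsection{A lower bound for Gaussian sketches}

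\begin{lemma}[Gaussian sketch: lower bound]\label{lem:Glow}
For every $\eta\in(0,1)$, on $\cS$ and outside a set of probability $\eta$,
\[
\cE(\bar A_L)\gtrsim_\eta\mathsf A_M+T^{-q/2}+T^{1-b}/M .
\]
\end{lemma}

\begin{proof}
For $k\le M$, let $Q^{(k)}$ be the projection onto the orthogonal complement of the top $k$ eigenvectors of $\widetilde H$. It is well defined, because the nonzero eigenvalues are almost surely simple.

\emph{Approximation.} We have $Q^{(M)}=I-\Phi\Sigma^{-1}\Phi^\top$ and $Q^{(M)}J_L=Q^{(M)}K$. For $l\le M$, the last property in \eqref{eq:S} gives $\Sigma-h_ls_ls_l^\top\gtrsim M^{-b}$. By the Sherman--Morrison formula,
\[
Q^{(M)}_{ll}=\bigl(1+h_l\,s_l^\top(\Sigma-h_ls_ls_l^\top)^{-1}s_l\bigr)^{-1}\gtrsim(l/M)^b .
\]
Hence $\|J_L\|_F^2\ge\sum_{l\le M}\kappa_l^2Q^{(M)}_{ll}\gtrsim\mathsf A_M$.

\emph{GD bias.} Take $k=\min\{M,\lceil\sqrt T\rceil\}$ and $Q=Q^{(k)}$. Then $\|\widetilde HQ\|^2\lesssim\lambda$, so $\|J_L\|_F^2\gtrsim\|QKQ\|_F^2$ by \eqref{eq:filter} and \eqref{eq:J}. The operator $QKQ$ compresses $K\succeq0$ to a subspace of codimension $k$. Cauchy interlacing gives $\|QKQ\|_F^2\gtrsim\sum_{i>k}i^{-2\delta}\gtrsim T^{-q/2}$.

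\emph{Sketch bias.} If $T>M$, then $T^{1-b}/M\le\mathsf A_M$ and we are done. Otherwise take $k=\lceil T\rceil$ and $Q=Q^{(k)}$. Now $\|\widetilde HQ\|\,\|\widetilde H\|\lesssim\lambda$, so
\[
\|J_L\|_F^2\gtrsim\|QK\|_F^2\gtrsim Q_{11}=\sum_lQ_{1l}^2 .
\]
Fix $l\in(k,4k]$. Replace $\Phi$ by $U_\phi\Phi$, where $U_\phi$ rotates coordinates $1$ and $l$ by the angle $\phi$. This conjugates $\widetilde H$ and $Q$ by $U_\phi$. The entry $Q_{1l}$ becomes $\varrho_l\sin(2\phi+\phi_1)$ for some phase $\phi_1$, where
\[
\varrho_l^2=Q_{1l}^2+\tfrac14(Q_{ll}-Q_{11})^2
\]
is constant along the orbit. Rows $1$ and $l$ of $\Phi$ are independent of the other rows, and their Lebesgue density is proportional to $\exp(-\frac M2(\widetilde H_{11}/h_1+\widetilde H_{ll}/h_l))$. Rotations preserve Lebesgue measure. So, given the orbit, $\phi$ has density proportional to $\exp(\varkappa\cos(2\phi+\phi_0))$, with $0\le\varkappa\lesssim Mk^b\|\widetilde H\|$. After normalization this density is at most $C(1+\sqrt\varkappa)$. The norm $\|\widetilde H\|$ is constant along the orbit and bounded on $\cS$. Therefore, for $\varepsilon>0$,
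\[
\PP\bigl(\cS,\ \varrho_l\ge\tfrac18,\ Q_{1l}^2\le\varepsilon^2k^{-b}/M\bigr)\lesssim\varepsilon .
\]
By Markov's inequality, outside a set of probability $O(\varepsilon)$ this event occurs for at most $k/2$ indices $l\in(k,4k]$.

Since $\sum_l(1-Q_{ll})=k$, at least $k$ indices in $(k,4k]$ have $Q_{ll}\ge1/2$. If $Q_{11}\le1/4$, all of them have $\varrho_l\ge1/8$, and so $Q_{11}\ge\varepsilon^2k^{1-b}/(2M)$. If $Q_{11}>1/4$, this bound is trivial for small $\varepsilon$. Take $\varepsilon=c\eta$.
\end{proof}

\section{Variance of GD}\label{app:var}

In this appendix the sketch is fixed and regular. On $\cG$, properties (G1) and (G3) show that the quadratic forms of $\Sigma$ and $\hS_x+\nu$ are comparable on the span of the $v_i$. The same holds for the other view. Taking tensor products, for all coefficients $B_{ij}$,
\begin{equation}\label{eq:norm}
\Bigl\|\sum_{i,j\le n}B_{ij}v_iv_j'^\top\Bigr\|_{\Sigma,\Sigma}^2\asymp\sum_{i,j}(\alpha_i+\nu)(\beta_j+\nu)B_{ij}^2\asymp\sum_{i,j}(ij)^{-b}B_{ij}^2 .
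\end{equation}

\subsection{An upper bound for short horizons or narrow models}

\begin{lemma}\label{lem:short}
If $R\le N^b$ or $M\le N/2$, then $\E[\nS{A_L-\bar A_L}^2\mathbf 1_\cG]\lesssim D/N$.
\end{lemma}

\begin{proof}
On $\cG$ we have $\sH+\lambda\lesssim\hH+\lambda$. If $R\le N^b$, this holds because $\sH\lesssim(\hS_x+\nu)\otimes(\hS_y+\nu)\lesssim\hH+\nu$ and $\nu\le\lambda$. If $M\le N/2$, it holds because (G1) and (G2) give $\Sigma\lesssim\hS_x$ and $\Sigma\lesssim\hS_y$. Write $\|B\|_*=\|(\sH+\lambda)^{-1/2}B\|_F$. It follows that, for any function $f$,
\begin{equation}\label{eq:transfer}
\nS{f(\hH)B}\lesssim\sup_{0\le u\le u_0}(u+\lambda)|f(u)|\cdot\|B\|_*\qquad\text{on }\cG .
\end{equation}
By Lemma~\ref{lem:count} and the hypothesis,
\[
\sum_{i,j\le M}\frac{\mu_i\mu_j}{\mu_i\mu_j+\lambda}\asymp D_\times(R,M)=D_\times(R,n)\lesssim D .
\]
Each entry of $Z_x^\top Z_y/N$ has variance at most $2/N$. For deterministic $B$, apply Lemma~\ref{lem:noise} to $\Sigma^{1/2}B\Sigma^{1/2}$ and use $\|K_M\|_F\lesssim1$. These two facts give
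\begin{equation}\label{eq:noise}
\E\|\widehat C-C_M\|_*^2\lesssim\frac DN,\qquad\E\|(\hH-\sH)B\|_*^2\lesssim\frac DN\,\nS{B}^2 .
\end{equation}

The difference $\Delta_t=A_t-\bar A_t$ satisfies
\[
\Delta_t=(I-\gamma_t\hH)\Delta_{t-1}+\gamma_t\bigl[\widehat C-C_M-(\hH-\sH)\bar A_{t-1}\bigr].
\]
Let $g(u)=\sum_t\gamma_t\psi_{t+1:L}(u)=(1-\psi(u))/u$. Writing $\bar A_{t-1}=\bar A_L-(\bar A_L-\bar A_{t-1})$, we get
\begin{equation}\label{eq:Delta}
\Delta_L=g(\hH)\bigl[\widehat C-C_M-(\hH-\sH)\bar A_L\bigr]+\sum_t\gamma_t\,\psi_{t+1:L}(\hH)\,(\hH-\sH)(\bar A_L-\bar A_{t-1}).
\end{equation}
We have $(u+\lambda)g(u)\le3$. Since $\Sigma^{1/2}\bar A_t\Sigma^{1/2}=(I-\psi_{1:t}(\sH))K_M$, we also have $\nS{\bar A_L}\lesssim1$ and
\[
\nS{\bar A_L-\bar A_{t-1}}\lesssim\sup_u\psi_{1:t-1}(u)\bigl(1-\psi_{t:L}(u)\bigr)\lesssim\min\Bigl\{1,\frac{\tau_t+\gamma_t}{1+\Gamma_{t-1}}\Bigr\}\lesssim\frac{1+\tau_t}R .
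\]
The last step uses $\min\{1,s/s'\}\le2s/(s+s')$. Now apply \eqref{eq:transfer}, \eqref{eq:filter}, \eqref{eq:noise} and Minkowski's inequality to \eqref{eq:Delta}:
\[
\bigl(\E\nS{\Delta_L}^2\mathbf 1_\cG\bigr)^{1/2}\lesssim\sqrt{\frac DN}\,\Bigl(1+\sum_t\frac{\gamma_t}{1+\tau_t}\cdot\frac{1+\tau_t}R\Bigr)\lesssim\sqrt{\frac DN}.\qedhere
\]
\end{proof}

\subsection{An upper bound for long horizons and wide models}

\begin{lemma}\label{lem:long}
Let $R>N^b$ and $M>N/2$. If $d\ge4$, then $\E[\nS{A_L-\bar A_L}^2\mathbf 1_\cG]\lesssim D/N$. If $d\le3$, then for every $\eta\in(0,1)$ the same bound holds, with a constant depending on $\eta$, after a set of probability at most $\eta$ is removed from $\cG$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, $D\gtrsim D_\times(R,n)\gtrsim N\log N$. Also $\nS{\bar A_L}\lesssim1$. So it suffices to bound $\nS{A_L}^2$, and an additive error $O(\log N)$ is harmless. On $\cG$, by \eqref{eq:filter}, \eqref{eq:svd} and \eqref{eq:norm},
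\begin{equation}\label{eq:AL}
\nS{A_L}^2\lesssim\sum_{i,j\le n}\min\{1,R\alpha_i\beta_j\}^2\Bigl(1+\frac\nu{\alpha_i}\Bigr)\Bigl(1+\frac\nu{\beta_j}\Bigr)(p_i^\top p_j')^2 .
\end{equation}
If $d\le3$, we restrict to the event $\alpha_n,\beta_n\ge c_\eta\nu\theta_n$, as Lemma~\ref{lem:eig} permits, and let all constants depend on $\eta$.

\emph{Step 1: spectral bands.} We partition the indices of the first view into bands. Each band has deterministic parameters $(r,s,w)$ and a random matrix $G\succeq0$ such that, on our event,
\begin{equation}\label{eq:band}
\alpha_i\lesssim s\ \text{ in the band},\qquad\sum_{i\text{ in the band}}\Bigl(1+\frac\nu{\alpha_i}\Bigr)p_ip_i^\top\lesssim wG .
\end{equation}
Let $c_*$ be the constant in (G2).

There is one \emph{head band} for each power of two $r\le n$. It consists of the indices $i\in[r,2r)$ with $\alpha_i\ge c_*\nu$. Set
\[
s=r^{-b},\qquad w=1,\qquad G=X(\Sigma+s)^{-1}X^\top/N .
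\]
By (G1), $\alpha_i\asymp i^{-b}$ whenever $\alpha_i\ge c_*\nu$. Since $s\ge\nu$, (G1) also gives
\[
G\gtrsim X(\hS_x+s)^{-1}X^\top/N=\sum_i\frac{\alpha_i}{\alpha_i+s}\,p_ip_i^\top .
\]
This proves \eqref{eq:band}. Its second inequality even holds for the union of this band with all head bands of smaller $r$.

Outside the critical window, the head bands cover all indices by (G2). Inside it, we add one \emph{edge band} for each $r=2^l(d+1)\le\bar n$ with $l\ge0$. Put $\vartheta=(r/\bar n)^2$. The band consists of the indices with $\alpha_i<c_*\nu$ and $c_*\nu\vartheta\le\alpha_i<4c_*\nu\vartheta$, where the lower restriction is dropped for $l=0$. The largest $r$ has $4\vartheta>1$, so all indices are now covered. With $W=Z_xZ_x^\top/N$ and $W^+$ its pseudoinverse, set
\[
s=\nu\vartheta,\qquad w=1/\vartheta,\qquad
G=\begin{cases}\vartheta W^+,&l=0\text{ and }d\ge4,\\ \vartheta(W+\vartheta)^{-1},&\text{otherwise.}\end{cases}
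\]
In the window, $XX^\top/N\gtrsim\nu W$, and these two matrices have the same range. In the first case, the sum in \eqref{eq:band} is therefore $\lesssim\nu(XX^\top/N)^+\lesssim W^+=wG$. In the second case $\alpha_i\asymp s$ in the band, so the sum is $\lesssim ws(XX^\top/N+s)^{-1}\lesssim wG$.

For edge bands we claim that
\begin{equation}\label{eq:edge}
\|G^{1/2}WG^{1/2}\|\le\vartheta\le r/N,\qquad\E\tr G\lesssim r,\qquad\E\|G\|_F^2\lesssim r .
\end{equation}
The first bound is immediate. For the others, label the nonzero eigenvalues $\sigma_i(Z_x)^2/N$ of $W$ by $\ell=\bar n+1-i\ge d+1$. When $\ell\ge5$, integrating the tail bound (F2) shows that the corresponding eigenvalue of $G$ has second moment $O((r/\ell)^4)$. If $G=\vartheta W^+$, then every $\ell\ge r\ge5$, and summing over $\ell$ proves the claim. Otherwise $G\preceq I$. Then the kernel of $W$, of dimension at most $d<r$, and the labels $\ell\le4r$ contribute $O(r)$. The labels $\ell>4r$ contribute $O(r)$ as before.

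Define the bands of the second view in the same way, with parameters $(r',s',w')$ and matrices $G'$.

\emph{Step 2: overlaps.} We show that
\begin{equation}\label{eq:overlap}
\E\tr(GG')\lesssim\frac{rr'}N+\mathbf 1\{\text{both bands are head bands}\}.
\end{equation}
For two head bands, \eqref{eq:one} gives
\[
\E\tr(GG')=\sum_{i,j\le M}\frac{\mu_i}{\mu_i+s}\,\frac{\mu_j}{\mu_j+s'}\,\E\Bigl(\frac{Z_x^\top Z_y}N\Bigr)_{ij}^2\lesssim\|K_M\|_F^2+\frac{rr'}N .
\]

Suppose the first band is an edge band and the second is a head band. Write $G'=Z_yBZ_y^\top/N$, where $B=\Sigma(\Sigma+s')^{-1}\preceq I$ and $\tr B\lesssim r'$. Given $Z_x$, the matrix $Z_y$ has mean $Z_xK_M$ and independent rows with covariance $I-K_M^2$. Hence
\[
\E[G'\mid Z_x]\preceq\frac{Z_xK_M^2Z_x^\top+(\tr B)I}N .
\]
By \eqref{eq:edge}, $\E\tr(GG')\lesssim\vartheta\|K_M\|_F^2+rr'/N\lesssim rr'/N$. The opposite case is symmetric.

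For two edge bands, rotation invariance gives $\E G=N^{-1}(\E\tr G)I$, and likewise for $G'$. Apply Lemma~\ref{lem:decor} to each entry and use Cauchy--Schwarz:
\[
\E\tr(GG')\le\frac{\E\tr G\;\E\tr G'}N+\frac{\|K_M\|_F^2}M\bigl(\E\|G\|_F^2\,\E\|G'\|_F^2\bigr)^{1/2}\lesssim\frac{rr'}N .
\]

\emph{Step 3: summation.} First consider pairs of head bands with $rr'<N$. For each $r$, merge the bands with $r'<N/r$ and dominate their union by the matrix $G'$ of the largest one. By \eqref{eq:overlap}, they contribute $O(1)$ to the expectation of \eqref{eq:AL}. There are $O(\log N)$ values of $r$, so the total is harmless.

By \eqref{eq:band} and \eqref{eq:overlap}, every other pair of bands contributes at most a constant times
\begin{equation}\label{eq:pair}
\min\{1,Rss'\}^2\,ww'\,rr'/N .
\end{equation}
Let $I_r$ be the set of integers in $(r/4,\lceil r/2\rceil]$. Assign to a head band the set $\mathcal I=I_r$, and to an edge band the set $\mathcal I=\{n+1-k:k\in I_r\}$. These are subsets of $\{1,\dots,n\}$ of size at least $r/4$, and each index lies in at most six of them. For a head band and $i\in\mathcal I$, we have $i\le r$ and $\theta_i\ge1/4$. For an edge band, we have $i^{-b}\ge\nu$ and $\theta_i=((d+k)/\bar n)^2\asymp\vartheta$. In both cases
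\[
i^{-b}\theta_i\gtrsim s,\qquad1/\theta_i\gtrsim w\qquad(i\in\mathcal I).
\]
So \eqref{eq:pair} is $\lesssim N^{-1}\sum_{i\in\mathcal I,\,j\in\mathcal I'}D_{ij}$. Summing over pairs of bands gives $O(D/N)$.
\end{proof}

\subsection{A lower bound at all widths and horizons}

\begin{lemma}\label{lem:low}
For every deterministic matrix $B$ and every $\eta\in(0,1)$,
\[
\PP\bigl(\cG\cap\{\nS{A_L-B}^2<c_\eta D/N\}\bigr)\le\eta,
\]
where $c_\eta>0$ does not depend on $B$.
\end{lemma}

\begin{proof}
\emph{Step 1: the conditional law of the overlaps.} Let $\mathcal F=\sigma(\hS_x,\hS_y)$, and choose the eigenvectors $v_i,v_j'$ as measurable functions of $\hS_x,\hS_y$ respectively. Let $\bar X\in\mathbb R^{N\times M}$ have $i$th row $\sqrt{N\alpha_i}\,v_i^\top$ for $i\le n$ and zero rows otherwise. Define $\bar Y$ in the same way.

Consider the reference law under which $X$ and $Y$ are independent, with their true marginals. By left rotation invariance, we may realize them as $X=U_x\bar X$ and $Y=U_y\bar Y$, where $U_x,U_y$ are independent Haar orthogonal matrices, independent of $\mathcal F$. Take $p_i,p_j'$ to be their columns. Then $p_i^\top p_j'=O_{ij}$, where $O=U_x^\top U_y$ is Haar and independent of $\mathcal F$.

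Reweighting by the likelihood ratio gives $(X,Y)$ its true law. Put $K'=K_M(I-K_M^2)^{-1}$. Inverting the joint covariance of a whitened pair shows that this ratio is an $\mathcal F$-measurable factor times
\[
\exp\tr(Z_xK'Z_y^\top)=\exp\langle F,O\rangle,\qquad F=\bar X\Sigma^{-1/2}K'\Sigma^{-1/2}\bar Y^\top .
\]
So under the true law, given $\mathcal F$, the matrix $O$ has Haar density proportional to $\exp\langle F,O\rangle$.

We have $\|F\|_F=\|Z_xK'Z_y^\top\|_F$. By \eqref{eq:wick}, each of the $N^2$ entries of the last matrix has second moment at most $\langle K',K_M\rangle^2+2\|K'\|_F^2\lesssim1$. Hence $\|F\|\le C_\eta N$ outside an $\mathcal F$-measurable set of probability $\eta/8$. By Lemma~\ref{lem:fisher}, there is $c_\eta'>0$ such that, for every $\mathcal F$-measurable $o_{ij}$,
\begin{equation}\label{eq:anti}
\PP\bigl((O_{ij}-o_{ij})^2<c_\eta'/N\bigr)\le\eta/4 .
\end{equation}

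\emph{Step 2: summation over pairs.} Let $B'$ be the projection of $B$ onto the span of the $v_iv_j'^\top$, orthogonal for the norm $\nS{\cdot}$. It is $\mathcal F$-measurable, and $A_L$ lies in the same span. By \eqref{eq:filter}, \eqref{eq:svd} and \eqref{eq:norm}, there are $\mathcal F$-measurable $o_{ij}$ such that on $\cG$
\[
\nS{A_L-B}^2\ge\nS{A_L-B'}^2\gtrsim\sum_{i,j\le n}\frac{\min\{1,R\alpha_i\beta_j\}^2}{(ij)^b\alpha_i\beta_j}\,(O_{ij}-o_{ij})^2 .
\]
By Lemma~\ref{lem:eig} and \eqref{eq:anti}, the $(i,j)$ term is $\gtrsim_\eta D_{ij}/N$ on an event $\mathcal A_{ij}$ with $\PP(\cG\setminus\mathcal A_{ij})\le\eta/2$. By Markov's inequality,
\[
\PP\Bigl(\sum_{i,j}D_{ij}\mathbf 1_{\cG\setminus\mathcal A_{ij}}>D/2\Bigr)\le\eta .
\]
On $\cG$ and outside this event, the pairs for which $\mathcal A_{ij}$ occurs carry at least half of $D$. This proves the claim.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

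We use three published results.
\begin{enumerate}
\item[(F1)] \cite{kl} Let $\widehat B$ be the sample covariance of $N$ draws from $\mathcal N(0,B)$ in a separable Hilbert space, with $\|B\|\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat B-B\|\le C\Bigl(\sqrt{\tfrac{\tr B+t}N}+\tfrac{\tr B+t}N\Bigr).
\]
\item[(F2)] Let $Z$ be a standard Gaussian matrix with larger dimension $m$. Let $i$ be at most its smaller dimension, and put $\ell=m+1-i$. For $\varepsilon>0$,
\[
\PP\bigl(\sigma_i(Z)\le\varepsilon\ell/\sqrt m\bigr)\le(e\varepsilon)^\ell .
\]
This is the bound of \cite{chendongarra}, in the form \cite[Proposition A.3]{hmt}, on the least singular value of an $m\times i$ submatrix. For $i=1$ it is the chi-square lower tail bound.
\item[(F3)] \cite[Theorem 1.6]{wei}; see also \cite{szarek}. If $Z$ is an $m\times m$ standard Gaussian matrix, $1\le\ell\le m$ and $t>1$, then
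\[
\PP\bigl(\sigma_{m+1-\ell}(Z)>Ct\ell/\sqrt m\bigr)\le e^{-ct\ell}.
\]
\end{enumerate}

\begin{lemma}[Covariance event]\label{lem:event}
Let $M\le\infty$ and $\Sigma=\operatorname{diag}(\mu_i)_{i\le M}$, with $\mu_i\asymp i^{-b}$ decreasing. Let $\hS=X^\top X/N$ be the sample covariance of $N$ draws from $\mathcal N(0,\Sigma)$, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$. With probability at least $1-e^{-cN}$:
\begin{enumerate}
\item[(G1)] $\hS+\nu\asymp\Sigma+\nu$, and hence $\alpha_i+\nu\asymp i^{-b}$ for $i\le n$;
\item[(G2)] outside the critical window, $\alpha_n\ge c_*\nu$;
\item[(G3)] $v^\top\Sigma v\gtrsim\nu\|v\|^2$ for all $v$ in the range of $\hS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=\Sigma(\Sigma+\Lambda\nu)^{-1}$ for a constant $\Lambda\ge1$. By \eqref{eq:one}, $\tr B\lesssim\Lambda^{-1/b}N$. Apply (F1) to the draws multiplied by $(\Sigma+\Lambda\nu)^{-1/2}$, with $\Lambda$ large and $t$ a small multiple of $N$. This gives
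\[
\tfrac12(\Sigma+\Lambda\nu)\preceq\hS+\Lambda\nu\preceq\tfrac32(\Sigma+\Lambda\nu),
\]
and (G1) follows.

Outside the window, let $m=\min\{M,2N\}$, and let $Z'$ consist of the first $m$ whitened columns of $X$. Its smaller dimension is $n$, and its aspect ratio is at least $2$. By (F2) with $\varepsilon=e^{-2}$, we have $\sigma_n(Z')\gtrsim\sqrt N$ with probability at least $1-e^{-N/2}$. Then $\alpha_n\ge\mu_m\sigma_n(Z')^2/N\gtrsim\nu$, which is (G2).

Property (G3) is trivial for $M<2N$. Otherwise write $v=X^\top w=(v',v'')$, split after the first $2N$ coordinates. The bound on $\sigma_n(Z')$ gives $\|v'\|^2\gtrsim N\nu\|w\|^2$. By (G1), the block of $\hS$ on the remaining coordinates has norm $O(\nu)$, so $\|v''\|^2\lesssim N\nu\|w\|^2$. Hence $v^\top\Sigma v\ge\mu_{2N}\|v'\|^2\gtrsim\nu\|v\|^2$.
\end{proof}

\begin{lemma}[Individual eigenvalues]\label{lem:eig}
For each $i\le n$, both $\alpha_i$ and $\beta_i$ have order $i^{-b}\theta_i$ on $\cG$, with constants independent of $i$.
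\end{lemma}

\begin{proof}
Outside the window $\theta_i\asymp1$, and the claim follows from (G1) and (G2). Inside it, put $\ell=\bar n+1-i$, so that $\theta_i=(\ell/\bar n)^2$.

By (F2), outside a set of probability $\eta/2$ we have $\alpha_i\ge\mu_M\sigma_i(Z_x)^2/N\gtrsim_\eta\nu\theta_i$. Then (G1) gives $i^{-b}\theta_i\lesssim\alpha_i+\nu\theta_i\lesssim_\eta\alpha_i$.

For the upper bound let $k=\lfloor n/2\rfloor$. If $i\le k$, then $\theta_i\ge1/4$ and (G1) suffices. If $i>k$, let $V\in\mathbb R^{N\times(N-k)}$ be an orthonormal basis for the complement of the first $k$ columns of $Z_x$, chosen as a function of those columns. The last $M-k$ columns of $V^\top Z_x$ form a standard Gaussian matrix $Z''$, and the first $k$ columns vanish. By interlacing,
\[
N\alpha_i\le\sigma_{i-k}(V^\top X)^2\le\mu_{k+1}\,\sigma_{i-k}(Z'')^2 .
\]
Extend $Z''$ to a square Gaussian matrix of size $m=\bar n-k\asymp N$, which can only increase its singular values. Since $i-k=m+1-\ell$, (F3) gives $\alpha_i\lesssim_\eta\nu\ell^2/N^2\lesssim i^{-b}\theta_i$ outside a set of probability $\eta/2$.
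\end{proof}

\begin{lemma}[Fluctuation moments]\label{lem:noise}
Let $(\xi,\xi')$ be a centered jointly Gaussian pair of finite or infinite sequences, with identity marginal covariances and cross-covariance $\Omega$. Let $B$ be deterministic and of trace class. Then
\begin{equation}\label{eq:wick}
\E\,\xi^\top B\xi'=\langle B,\Omega\rangle,\qquad\Var(\xi^\top B\xi')\le2\|B\|_F^2 .
\end{equation}
Let $I+E$ and $I+E'$ be the two marginal sample covariances of $N$ independent copies of the pair. For all $i,j$,
\[
\E\bigl((I+E)B(I+E')-B\bigr)_{ij}^2\lesssim\frac{\|Be_j\|^2+\|B^\top e_i\|^2}N+\frac{\|B\|_F^2+\langle B,\Omega\rangle^2}{N^2}.
\]
\end{lemma}

\begin{proof}
Isserlis' formula and $\|\Omega\|\le1$ give \eqref{eq:wick}. Let $f=\xi_i\xi-e_i$ and $f'=\xi'_j\xi'-e_j$, and let $(f_m,f'_m)$ be their $N$ copies. Both vectors are centered, with covariance at most $2I$. The entry in question equals
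\[
\frac1N\sum_mf_m^\top Be_j+\frac1N\sum_me_i^\top Bf_m'+\frac1{N^2}\sum_{m,m'}f_m^\top Bf'_{m'} .
\]
The first two terms give the first part of the bound. In the double sum, each term with $m\ne m'$ has second moment at most $4\|B\|_F^2$. Two such terms are orthogonal unless they have the same unordered pair of indices. So they contribute $O(\|B\|_F^2/N^2)$. Each of the $N$ diagonal terms is distributed as
\[
\xi_i\xi_j'\,\xi^\top B\xi'-\xi_i\,\xi^\top Be_j-\xi_j'\,e_i^\top B\xi'+B_{ij}.
\]
By H\"older's inequality, Gaussian hypercontractivity and \eqref{eq:wick}, this has $L^2$ norm $O(\|B\|_F+|\langle B,\Omega\rangle|)$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}[Decorrelation of the two Gram matrices]\label{lem:decor}
If $f$ and $g$ are square-integrable functions of $Z_xZ_x^\top$ and $Z_yZ_y^\top$ respectively, then
\[
|\operatorname{Cov}(f,g)|\le\frac{\|K_M\|_F^2}M\sqrt{\Var f\,\Var g}.
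\]
\end{lemma}

\begin{proof}
A common right rotation leaves both Gram matrices unchanged. So we may assume $K_M=\operatorname{diag}(\rho_l)$, with $0\le\rho_l\le1$. Expand $f$ and $g$ in the orthonormal Hermite basis of the $NM$ entries, with coefficients $f_{\mathbf m}$ and $g_{\mathbf m}$. Let $m_l$ be the total degree of the multi-index $\mathbf m$ in column $l$, and let $J(\mathbf m)=\{l:m_l>0\}$. Mehler's formula gives
\[
\operatorname{Cov}(f,g)=\sum_{\mathbf m\ne0}f_{\mathbf m}g_{\mathbf m}\prod_l\rho_l^{m_l}.
\]
Both functions are even in every column, so only even $m_l$ occur. For such $\mathbf m\neq0$,
\[
\prod_l\rho_l^{m_l}\le\omega_{\mathbf m}:=\frac1{|J(\mathbf m)|}\sum_{l\in J(\mathbf m)}\rho_l^2 .
\]
The function $f$ is also invariant under column permutations. Hence $\sum_{\mathbf m:\,l\in J(\mathbf m)}f_{\mathbf m}^2/|J(\mathbf m)|$ does not depend on $l$, and so it equals $\Var f/M$. Therefore $\sum_{\mathbf m\neq0}\omega_{\mathbf m}f_{\mathbf m}^2=\|K_M\|_F^2\Var f/M$. The same holds for $g$, and Cauchy--Schwarz gives the claim.
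\end{proof}

\begin{lemma}[Anti-concentration under a tilted Haar measure]\label{lem:fisher}
Let $N\ge6$. Suppose that the $N\times N$ orthogonal matrix $O$ has Haar density proportional to $\exp\langle F,O\rangle$, where $\|F\|\le\Lambda N$. Then every entry $O_{ij}$ has a density bounded by $C_\Lambda\sqrt N$.
\end{lemma}

\begin{proof}
Write $t=O_{ij}$ and $Oe_j=te_i+\sqrt{1-t^2}\,w$, where $w\perp e_i$ is a unit vector. The plane rotation
\[
U=I+(t-1)(e_ie_i^\top+ww^\top)+\sqrt{1-t^2}\,(we_i^\top-e_iw^\top)
\]
maps $e_i$ to $Oe_j$. Put $O'=U^{-1}O$. Under Haar measure and given $Oe_j$, the matrix $O'$ is uniform among the orthogonal matrices sending $e_j$ to $e_i$. So under Haar measure $t$, $w$ and $O'$ are independent, and $t$ has density proportional to $(1-t^2)^{(N-3)/2}$.

Under the tilted law, given $(w,O')$, the density of $t$ is therefore proportional to $e^{\varphi(t)}$, where
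\[
\varphi(t)=\tfrac{N-3}2\log(1-t^2)+a_1t+a_2\sqrt{1-t^2},\qquad|a_1|,|a_2|\le2\|F\|\le2\Lambda N .
\]
The maximum of $\varphi$ is attained at an interior point $t_0$. The equation $\varphi'(t_0)=0$ gives $(N-3)|t_0|\le4\Lambda N\sqrt{1-t_0^2}$, and hence $1-t_0^2\ge(1+64\Lambda^2)^{-1}$. Thus $|\varphi''|\le C_\Lambda N$ on an interval of radius $c_\Lambda$ around $t_0$. After decreasing $c_\Lambda$, we get $\varphi\ge\varphi(t_0)-1$ for $|t-t_0|\le c_\Lambda/\sqrt N$. So the normalized conditional density is at most $C_\Lambda\sqrt N$. Averaging over $(w,O')$ finishes the proof.
\end{proof}

\begin{lemma}[Product dimensions]\label{lem:count}
For fixed $s>1$ and all $1\le m\le\infty$,
\[
\sum_{i,j\le m}\min\{1,(T/(ij))^s\}\asymp D_\times(R,m).
\]
Moreover, $D\gtrsim D_\times(R,n)$ always, and \eqref{eq:Dsimple} and \eqref{eq:peak} hold.
\end{lemma}

\begin{proof}
The first statement is proved in \cite{czz} for $s=2b$. In general, let
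\[
\mathfrak n(T)=\#\{i,j\le m:ij\le T\}=\sum_{i\le m}\min\{m,\lfloor T/i\rfloor\}.
\]
Splitting this sum at $i=T/m$ gives $\mathfrak n(T)\asymp D_\times(R,m)$. The explicit formula then gives $\mathfrak n(2^kT)\lesssim2^k(1+k)\,\mathfrak n(T)$. The sum in the statement lies between $\mathfrak n(T)$ and $\sum_{k\ge0}2^{-(k-1)s}\mathfrak n(2^kT)\lesssim\mathfrak n(T)$.

For $i,j\le\lceil n/2\rceil$ we have $\theta_i,\theta_j\ge1/4$, so $D_{ij}\asymp\min\{1,(T/(ij))^{2b}\}$. The right side decreases in $i$ and in $j$, so these pairs carry at least a quarter of its sum over $i,j\le n$. This gives $D\gtrsim D_\times(R,n)$.

Outside the window, every $\theta_i\ge1/4$, and \eqref{eq:Dsimple} follows. Inside it, suppose that $R\le N^b$ and $\max\{i,j\}>n/2$. Then $R(ij)^{-b}\lesssim1$, so
\[
D_{ij}\le R^2(ij)^{-2b}\lesssim\min\{1,(T/(ij))^{2b}\}.
\]
This completes the proof of \eqref{eq:Dsimple}.

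Finally, for large $R$ we have $D=(\sum_{i\le n}1/\theta_i)^2$, and
\[
\sum_{i\le n}\frac1{\theta_i}=\bar n^2\sum_{\ell=d+1}^{\bar n}\ell^{-2}\asymp\bar n^2\Bigl(\frac1{d+1}-\frac1{\bar n+1}\Bigr)\asymp\frac{MN}{d+1}.
\]
This is \eqref{eq:peak}.
\end{proof}

\end{document}
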